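# Solid attractors in a map-based model of neural activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise linear neuron map of Courbage, Nekorkin and Vdovin in the parameter region where its fast subsystem is Lorenz-like, with slope $1+m_1$ above the golden mean. Let the stimulus lie in an explicit interval beginning at $J_*=d-\beta/(1+m_1)$, and let the recovery rate be small and outside an exponentially thin set. We prove that the bursting attractor is then the closure of its interior, and that its area stays bounded below as the rate tends to zero. The attractor also has interior at the published parameter point for which the fractal dimension $1.8287$ was reported. The threshold $J_*$ cannot be lowered throughout this region: below it, the dimension can be arbitrarily close to one.

**A chaotically bursting model neuron alternates between irregular spiking, which stretches the phase plane, and silence, which compresses it. One expects the result to be a thin fractal set, and simulations seem to agree. We show that in a well-known two-dimensional map this expectation can fail. Just above a threshold stimulus, suitable spike patterns move the recovery variable in either direction within a single burst. A theorem on sums of powers of a number close to one implies that these patterns reach a dense set of recovery levels. Under explicit conditions, almost every bursting trajectory follows enough of them to fill a two-dimensional region densely. This can happen even when such trajectories contract area at an arbitrarily high average rate.**

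## I. Introduction

Discrete-time neuron models reproduce spiking and bursting with only two variables; see the review [2]. The model of Courbage, Nekorkin and Vdovin [1] couples a discontinuous fast map to a slow recovery variable. Its authors showed that the fast map is of Lorenz type in a parameter region $B^+$. They also gave inequalities under which the full map has a ring-like invariant region around its fixed point. As the recovery rate $\varepsilon$ tends to zero, one of these inequalities becomes $J<J_*$.

The two-dimensional attractor was studied numerically in [1]. Fractal dimensions between $1.35$ and $1.9$ were reported, including the value $1.8287$ at $J=0.2661$. Later, Maslennikov and Nekorkin [3] studied slow passage through the boundary crisis of a Lorenz-type map. Bartłomiejczyk, Llovera Trujillo and Signerska-Rynkowska [4] described the spike patterns of the model using the theory of Lorenz maps. We know of no earlier proof that the bursting attractor can have interior.

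Two-dimensional attractors are known for other noninvertible piecewise linear maps, usually through expansion of area [5, 6]. Another source of thickness is the blender of Bonatti and Díaz [7]. Glendinning and Simpson studied blenders in the border-collision normal form [8, 9]. Our local construction is of this kind, but we need to reach every open subset of a region from almost every initial point.

The density comes from a theorem of Erdős and Komornik [10], in the form due to Akiyama and Komornik [11]. We use it as it is used in [10] to construct universal expansions. The global step adapts Williams' argument on consecutive cuts of a Lorenz map [12] and the growth lemmas for hyperbolic maps with singularities [13].

Our purpose is to show that the picture of a thin attractor inside a ring cannot be continued past $J_*$. Section II gives the model, the results and suitable coordinates. Section III treats the one-dimensional dynamics of the recovery level. Section IV follows segments through bursts and silent phases. Section V constructs the attractor, and Section VI examines particular regimes. The arithmetic for the published parameter point is in the Appendix.

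## II. The model and its coordinates

### A. The map and the results

The map $f$ is
$$\bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\varepsilon(x-J).\tag{1}$$
Here $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise, and
$$F(x)=\begin{cases}-m_0x,&x\le J_{min},\\ m_1(x-a),&J_{min}<x<J_{max},\\ -m_0(x-1),&x\ge J_{max},\end{cases}\qquad J_{min}=\frac{am_1}{m_0+m_1},\quad J_{max}=\frac{m_0+am_1}{m_0+m_1}.$$
Throughout we assume $0<m_0<1$, $0<4\varepsilon<\min\{m_0^2,m_1^2\}$, and
$$q:=1+m_1>\frac{1+\sqrt5}{2},\qquad m_1(J_{max}-J_{min})<\beta<q\min\{d-J_{min},\,J_{max}-d\}.\tag{2}$$
The bounds on $\beta$ define $B^+$. The golden mean is the bound used in [1] for strong transitivity.

Put
$$l_1=\frac{d-J_{min}}\beta,\qquad l_2=\frac{J_{max}-d}\beta,\qquad \tau_0=\frac{d-J}\beta .$$
Then $l_1,l_2>1/q$ and $l_1+l_2<1/m_1$. Hence $m_1<1$ and $l_1<1/(qm_1)$. The numbers
$$J_*=d-\beta/q,\qquad J^*=d+m_1(d-J_{min})-\beta$$
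satisfy $J_{min}<J_*<J^*<d$.

For $i=0,1$, let $k_i>\kappa_i$ be the roots of $z^2-m_iz+\varepsilon$, and let $\Delta_i=k_i-\kappa_i$. We abbreviate $\kappa=\kappa_1$ and $\Delta=\Delta_1$. The multipliers in the middle strip are $\lambda=1+k_1$ and $\mu=1+\kappa$. Those in the left strip are $\nu=1-\kappa_0$ and $p=1-k_0$. Set
$$G_1=(k_0+k_1)(\kappa_0+\kappa),\qquad G_2=(\kappa_0+k_1)(k_0+\kappa),\qquad m_*=\frac{\log(G_2/G_1)}{\log(\nu/p)}.$$

A statement holds *for small nonresonant $\varepsilon$* if there are $c,\varepsilon_0>0$, depending on the other parameters, such that it holds whenever
$$\varepsilon<\varepsilon_0,\qquad \operatorname{dist}(m_*,\mathbb Z)\ge\exp(-c/\varepsilon).\tag{3}$$
Since $dm_*/d\varepsilon\asymp-1/\varepsilon$, the excluded rates occupy a fraction $O(\exp(-c/\varepsilon_1))$ of $(0,\varepsilon_1)$.

Let $\Lambda=\{x\le J_{min},\ y\ge-m_0J-k_0(x-J)\}$. This is the part of the left strip on or above its slow invariant line. Let $\mathcal B$ be the set of points whose trajectories meet $\Lambda$, and let $\Omega(z)$ be the limit set of the trajectory of $z$.

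We say that $f$ has a *solid attractor* $A$ if $A$ is compact, $A$ is the closure of its nonempty interior, and $\Omega(z)=A$ for Lebesgue almost every $z\in\mathcal B$.

**Theorem 1.** *Assume (2) and $J_*<J<J^*$. For small nonresonant $\varepsilon$, the map $f$ has a solid attractor $A$, and*
$$\operatorname{area}A\ \ge\ \frac{m_1\beta^2}{q^3-1}\left(\frac1q-\max\Big\{\tau_0,\frac q{q^3-1}\Big\}\right)-o(1)\qquad(\varepsilon\to0).$$
*If $\tau_0>q/(q^3-1)$, which holds for $J$ near $J_*$, then the fixed point $O=(J,F(J))$ is an interior point of $A$.*

**Theorem 2.** *Take the values $m_0=0.4$, $m_1=0.65$, $a=0.2$, $d=0.3$, $\beta=0.25$ from [1], so that $J_*=0.1484\ldots$*

*(a) The conclusions of Theorem 1 hold for every $J\in(J_*,0.2661]$.*

*(b) For $J=0.2661$ and $\varepsilon=0.002$ there is a solid attractor of area greater than $0.0015$.*

Part (b) is the point for which [1] reports $1.8287$. The Hausdorff and box dimensions of the attractor there equal $2$.

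For the last result we fix $m_1,l_1,l_2,\tau_0$ and vary $m_0$. This is done by taking $\beta=(J_{max}-J_{min})/(l_1+l_2)$, $d=J_{min}+\beta l_1$ and $J=d-\beta\tau_0$. It preserves (2) and the hypotheses on $J$ below.

**Theorem 3.** *Assume (2), and let $\delta,K>0$.*

*(a) Suppose $J_{min}<J<J_*$. If $m_0$ is close enough to $1$, then for all small $\varepsilon$ every set $\Omega(z)$, $z\in\mathcal B$, has upper box dimension less than $1+\delta$.*

*(b) Suppose $J_*<J<J^*$ and $6m_1(J-J_{min})<\beta$. If $m_0$ is close enough to $1$, then for small nonresonant $\varepsilon$ the attractor is solid, and yet*
$$\limsup_{n\to\infty}\frac1n\log\det Df^n(z)<-K\quad\text{for almost every }z\in\mathcal B.$$

### B. Coordinates

Put $b=\beta k_1/\Delta$, $e=\kappa/k_1$, and
$$\tau=\frac{d-J}b,\qquad L=\frac{d-J_{min}}b,\qquad R=\frac{J_{max}-d}b,\qquad D=L-\tau.$$
Define $(u,t)$ by $x=d+b(u-t)$ and $y=F(J)+b(\kappa u+k_1(\tau-t))$. Write $X=u-t$. In the middle strip $-L<X<R$, the map becomes
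$$\bar u=\lambda u-\omega,\qquad \bar t=\tau+\mu(t-\tau)-e\omega,\qquad \omega=H(X).\tag{4}$$
In particular,
$$\bar X=\lambda X+\Delta t+\kappa\tau-(1-e)\omega.\tag{5}$$
We call $t$ the *level*, and call a step a *zero* or a *one* according to $\omega$. The *length* of a segment is the length of its $u$-projection, and its *slope* is $|dt/du|$.

In the left strip, write $x=J-b(\xi+\zeta)$ and $y=-m_0J+b(k_0\xi+\kappa_0\zeta)$. Then $\bar\xi=\nu\xi$ and $\bar\zeta=p\zeta$. Put $\ell=L-t$ and $P=-L-X=\xi+\zeta-D$. The two coordinate systems are related by
$$\Delta_0\xi=(k_0+\kappa)D+\Delta\ell-(\kappa_0+\kappa)P,\qquad \Delta_0\zeta=(k_0+\kappa)P-(\kappa_0+\kappa)D-\Delta\ell,\tag{6}$$
$$\Delta u=(\kappa_0+\kappa)D-(k_0+k_1)P+\Delta_0\zeta,\qquad t=L+u+P.\tag{7}$$
Thus $\Lambda=\{P\ge0,\ \zeta\le0\}$.

Every trajectory leaves $\Lambda$ through the convex *entry set* $\Sigma=f(\Lambda)\cap\{P<0\}$. On $\Sigma$ we have $\zeta\le0$ and $P+\kappa_0D+\Delta_0\zeta/p\ge0$. Hence $P\ge-\kappa_0D$ and $\Delta_0\zeta>-\kappa_0D$. Since $(k_0+k_1)\kappa_0=k_1(\kappa_0+\kappa)$, formula (7) gives
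$$\frac{\kappa D}\Delta<u\le u_1:=\frac{\lambda(\kappa_0+\kappa)D}\Delta,\qquad L<t<L+u\qquad\text{on }\Sigma.\tag{8}$$

A *burst* is a trajectory of (4) that starts in $\Sigma$ and is followed until $X\le-L$. It may be infinite. The first of our three conditions is the following.

**(A)** We have $(1+\sqrt5)/2<\lambda<2$, $e\le0.01$ and $0<\tau<L$. There is a number $T$ such that
$$1/\lambda<L<T,\qquad \lambda k_1T\le1-6e,\qquad k_1T<R,\qquad 2k_1(T-\tau)<1,$$
and $t\le T$ along every burst.

Under (A) we have $\lambda k_1>1$ and $T<1-6e$. At levels $t\le T$, a zero raises the level by less than $e/2$, and a one lowers it by more than $e/2$.

## III. One-dimensional dynamics of the levels

Put
$$\rho=\frac1{\lambda^3-1},\qquad \pi_0=\frac1{\lambda^2-1},\qquad \pi_1=\lambda\pi_0,$$
$$t_-=\max\{\tau,\lambda\rho\},\qquad t_+=\tau+\frac{1/\lambda-\tau}{\mu^2},\qquad t_k=\tau+\frac e{\mu^k-1}.$$
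We assume (A) and the following condition.

**(B)** We have $1/\lambda-2e>\pi_0$ and $(\mu^3-1)(1/\lambda-\tau)<e$. Some integer $k\ge4$ satisfies $\mu^k\le2^{1/3}$ and $t_-+3e\le t_k\le1/\lambda-3e$.

Let $Q=[0,\rho]$, $W=(t_-,t_+)$ and $U=(0,\rho)\times W$. By (B), $t_+>1/\lambda-e$.

A *$Q$-segment* is a segment whose $u$-projection is $Q$. Write $s=t-\tau$. A $Q$-segment with all its levels in $W$ admits two *moves*.

- **Move 0.** The part $0\le u\le\rho/\lambda$ is mapped onto a $Q$-segment, and $s\mapsto\mu s$. Levels rise by less than $e/3$.
- **Move 001.** The part $\lambda^{-3}\le u\le\rho$ has itinerary $001$. Indeed, $u\le\lambda\rho<t$ at the first two steps, and $u\ge1/\lambda>t$ at the third. It is mapped onto a $Q$-segment, and $s\mapsto\mu^3s-e$. Levels fall by less than $e$ and by at least a fixed positive amount.

At all these steps $-1/\lambda<X<k_1T$ and $X\ne0$. So $f$ is affine near every point used.

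We need the following result, [11, Theorem 1.4(i)]. Its non-Pisot hypothesis is automatic in the stated range.

> If $1<\theta\le2^{1/3}$, then the gaps between consecutive elements of $\{\sum_{i=0}^nc_i\theta^i:\ c_i\in\{0,1\},\ n\ge0\}$ tend to zero.

**Lemma 1.** *For every $t\in W$, the levels reachable from $Q\times\{t\}$ by moves are dense in $W$.*

*Proof.* Put $\theta=\mu^k$ and $s_k=e/(\theta-1)$. Apply 001 until $s<s_k$, and then apply 0 until $s\in[s_k,\mu s_k)$.

If $s=s_k$, the word $0^{k-4}(001)$ gives $s=s_k(1-\kappa\mu^{k-1})$. This lies strictly between $s_k/\mu^2$ and $s_k/\mu$, because $1<\theta<1+1/\mu$. After two more zeros, we may therefore assume $s_k<s<\mu s_k$.

In the coordinate $w=(s-s_k)/(\kappa e)$, this interval is $I_\theta=(0,1/(\theta-1))$. The words $V_0=0^{k-3}(001)$ and $V_1=0^{k-4}(001)0$ act by
$$V_0:\ w\mapsto\theta w,\qquad V_1:\ w\mapsto\theta w-1.$$
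If $w$ and its image lie in $I_\theta$, every move in the word starts within $e$ of $t_k$, so it is allowed. By repeating $V_1$ we may assume $0<w\le1$.

Let $w^*\in I_\theta$. For large $n$, the quoted theorem gives a sum $Y$ of distinct powers of $\theta$ such that $\theta^nw-Y$ lies in $I_\theta$, as close to $w^*$ as we wish. Since $Y<\theta^n$, we have $Y=\sum_{i<n}c_i\theta^i$. The words $V_{c_{n-1}},\dots,V_{c_0}$ carry $w$ to $\theta^nw-Y$. A point outside $I_\theta$ stays outside under both maps, so all intermediate values lie in $I_\theta$.

Reachable levels are thus dense in $(t_k,\tau+\mu s_k)$. By move 0 they are dense in $(t_k,t_+)$. Suppose they are dense in $(\alpha,t_+)$, where $t_-\le\alpha\le t_k$. Move 001 sends this interval to an overlapping interval whose lower end is below $\alpha$ by a fixed amount. Finitely many repetitions cover $W$. ∎

## IV. Relaxation two-dimensional dynamics

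### A. Fast and slow motions

A point of a burst is *live* if $u\ge0$ and $X>-L$. Once $u<0$, it stays negative for the rest of the burst.

**Lemma 2.** *Assume (A).*

*(a) Along a burst, $X\le k_1T$ and $u\le\lambda T<2$. Hence bursts are trajectories of $f$.*

*(b) A one at a negative level ends the burst. All levels are at least $-1/2$, and a burst with $u<0$ ends in finite time.*

*(c) A finite burst ends in $\Lambda$.*

*(d) If a one produces $u\ge0$, then it produces $X\ge-1/\lambda$. If the new level is also at least $1/\lambda$ or at most $\tau$, then $X$ does not decrease during the following run of zeros. Nor does it decrease during the initial run of zeros. A burst stays live as long as its levels are at least $1/\lambda$.*

*Proof.* (a) Initially $X<0$. By (5), a zero gives $\bar X<\Delta T+\kappa T=k_1T$. Inductively, a one gives $\bar X\le\lambda k_1T+k_1T-1+e\le k_1T$.

(b) Consider a one at a negative level. The preceding level $t^\circ$ and symbol $\omega^\circ$ satisfy $t^\circ<\kappa\tau+e\omega^\circ$, and $\kappa\tau<e$. If $\omega^\circ=1$, then (5) gives $X\le\lambda k_1T+4e-1<0$, a contradiction. So $\omega^\circ=0$ and $X<2e$. Then $\bar X<6e-1<-L$.

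While $t\ge-1/2$, a step lowers the level by at most $0.03$. Consider the first time that $t\le-0.38$. A one now ends the burst. Three zeros give $u<-0.38\lambda^3<-1.6$ and $t\ge-1/2$, which also ends it. This proves the bound on $t$. If $u<0$, then $u$ decreases exponentially, so the burst ends.

(c) At the last step, (5) gives $\bar X>-\lambda L+\Delta t+\kappa\tau$. For a one this uses $\lambda L>1$. Also $\bar\ell\ge\mu\ell-\kappa D$. Hence the final point satisfies $\mu P<\Delta\ell+\lambda\kappa D$. Since $\lambda\kappa=\kappa+\varepsilon\le\kappa+\kappa_0$, formula (6) gives $\Delta_0\zeta\le(k_0+\kappa-\mu)P\le0$.

(d) After a one at level $t\ge1/\lambda$, we have $\bar X\ge k_1t-1\ge-1/\lambda$. If $t<1/\lambda$ and $\bar u\ge0$, then $\bar X\ge-\bar t>-1/\lambda$.

A zero changes $X$ by $k_1u-\kappa(t-\tau)$. If $u\ge0$ and this quantity is nonnegative, it remains so under further zeros, because $\lambda>\mu$. It is nonnegative when $t\le\tau$, and on $\Sigma$ by (8). If a one lands at a level at least $1/\lambda$, it started above $1/\lambda+e/2$. Then $k_1\bar u>\lambda k_1e/2>\kappa(T-\tau)$, and in particular $\bar u>0$. These facts prove (d). ∎

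By (6) and Lemma 2(b), a silent phase following a burst begins with
$$\xi\le\xi_{max}:=\big((k_0+\kappa)D+\Delta(L+\tfrac12)\big)/\Delta_0 .$$
Its duration $m$ is therefore at most the largest integer $M$ with $\nu^{M-1}\xi_{max}\ge D$. By (6) and (7), it acts on tangent vectors $(du,dt)$ by the matrix
$$\frac1{\Delta\Delta_0}\begin{pmatrix}G_2p^m-G_1\nu^m&(k_0+k_1)(\kappa_0+k_1)(\nu^m-p^m)\\ (k_0+\kappa)(\kappa_0+\kappa)(p^m-\nu^m)&G_2\nu^m-G_1p^m\end{pmatrix}.$$
All entries are bounded in modulus by $\Gamma=(m_0+m_1)^2/(\Delta\Delta_0)$. The upper left entry is
$$\alpha_m=\frac{G_1\nu^m}{\Delta\Delta_0}\Big((p/\nu)^{m-m_*}-1\Big).\tag{9}$$
It vanishes when $m=m_*$, which is the reason for (3).

Put
$$S=\sum_{m=1}^M|\alpha_m|^{-1},\qquad t_s=t_-+2e,\qquad h=1/\lambda-t_s,\qquad \chi=\sqrt2/\lambda .$$

**(C)** There are integers $N\ge j\ge0$ such that every burst begins with $j$ zeros and has $t\ge1/\lambda$ at times $0,\dots,N$. Moreover,
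$$Z:=\frac{61\,S\,2^{-j/2}\chi^N}{h}<1,\qquad 200(\Gamma S)^2(\mu/\lambda)^N\le e.$$

Assume (A)–(C) for the rest of this section. A segment in $\Sigma$ is *admissible* if its slope is at most $2\Gamma S$. From time $N$ onward, its images within the burst have slope at most
$$\sigma=2\Gamma S(\mu/\lambda)^N\le\frac e{100\,\Gamma S}\le\frac e{100}.$$
Every burst lasts more than $N$ steps, by Lemma 2(d). A silent phase of duration $m$ therefore multiplies lengths by at least $0.99|\alpha_m|$, and it returns admissible segments to $\Sigma$.

### B. Growth of segments

Let $I$ be admissible. Group the points of $I$ that are live at time $n$ of their first burst according to their first $n$ symbols. The image of a group at time $n$ is a segment, called a *piece*. If a piece contains a level below $1/\lambda$, then $n>N$, and its levels differ by less than $e/50$.

A piece is a *crossing* if it contains a point $(t,t)$ of the discontinuity line with $t\ge t_s$, together with a point where $u\ge\min\{\pi_1,\lambda(t-e)\}$.

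**Lemma 3.** *For every nonempty open $G\subset U$ there is $c_G>0$ with the following property. In every crossing, the points whose trajectories enter $G$ have total length at least $c_G$.*

*Proof.* Let $C$ be the part of the crossing between $(t,t)$ and $u=\min\{\pi_1,\lambda(t-e)\}$. Since $\lambda^2>\lambda+1$, condition (A) gives $T\le(1-6e)\pi_1$.

Suppose that $C$ contains a level at least $1/\lambda$. Then all its levels exceed $1/\lambda-e/50$, so $C$ ends at $u=\pi_1$ and has symbol $1$. Its image has $u\le\pi_0$ and levels above $1/\lambda-2e>\pi_0$. So the next symbol is $0$.

Under the word $10$, the endpoint $(t,t)$ goes to a point with
$$X\le(\lambda^2-1)(t-\pi_1)+\mu e<0,$$
and the other endpoint returns to $u=\pi_1$. The second image therefore meets the discontinuity line, at a level above $1/\lambda-2e>t_s$. The part beyond that line is live at both steps, so we have a new crossing. The maximal level on $C$ has fallen by at least $\mu e(1-2k_1(T-\tau))>0$.

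After boundedly many repetitions, all levels on $C$ are below $1/\lambda$. Then $C$ covers $u\in[1/\lambda,\lambda^2\rho]$, because $t-e>\lambda\rho$ and $\pi_1>\lambda^2\rho$. Its image contains a $Q$-segment of slope at most $\sigma$ with levels in
$$W'=[\,t_-+e/2,\ \tau+\mu(1/\lambda-\tau)-e\,]\subset W.$$

Such $Q$-segments form a compact family. Starting from any of them, apply move 0 when all levels are below $t_k$, and move 001 otherwise. The levels stay in $W'$ and the slopes tend to zero. Some subsequence thus converges to a segment $Q\times\{t'\}$ with $t'\in W'$.

By Lemma 1, an open set meeting this limit segment is carried into $G$. The moves are locally affine, so an open set meeting the starting segment is carried into $G$ as well. Compactness gives a uniform positive length. Pulling back through boundedly many steps completes the proof. ∎

**Lemma 4.** *Almost every point of an admissible segment belongs to a crossing during one of its bursts.*

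*Proof.* Discard each crossing together with its descendants. Let $P_n$ count the remaining pieces at time $n$ of the first burst.

A piece has at most two children: a left child with symbol $0$ and a right child with symbol $1$. If it has both, we say that it *branches*. It then contains a point $(t,t)$ and a point with $u\ge1/\lambda$. The branching is *high* if $t\ge t_s$, and *low* otherwise.

*High branchings are never consecutive.* Suppose a remaining piece branches at $(t,t)$ with $t\ge t_s$. If its right child branched, the parent would reach $u=(\lambda+1)/\lambda^2>\pi_1$. It would then be a crossing.

Suppose instead that its left child branches at $(t',t')$ with $t'\ge t_s$. This child has an endpoint with $u=\lambda t$. If $t>\pi_0$, then $\lambda t>\pi_1$. If $t\le\pi_0$, the slope is at most $\sigma$, so $t'<t+e$ and $\lambda t>\lambda(t'-e)$. In both cases the child is a crossing, and it has been discarded.

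*Counting pieces.* Regard the right child of every low branching as the root of a new tree. A tree rooted at time $i$ has at most $2^{\lceil(n-i)/2\rceil}$ pieces at time $n$. The original tree does not branch in its first $j$ steps, and no low branching occurs up to time $N$. Thus
$$P_N\lambda^{-N}\le B:=2^{(1-j)/2}\chi^N .$$

At a low branching at time $i$, the part $t\le u<1/\lambda$ has length at least $h$, and it acquires $u<0$ at the next step. The preimages of these parts in $I$ are disjoint. They lie in the preimages of the pieces remaining at time $N$. Hence
$$h\sum_{\rm low}\lambda^{-i}\le\lambda TB .$$
Now sum over all trees, using $h<0.215$, $T<1$ and $1/(1-\chi)<7.94$:
$$\sum_{n\ge N}P_n\lambda^{-n}\le\frac B{1-\chi}\Big(1+\frac{\sqrt2\,T}h\Big)\le\frac{18.4\cdot2^{-j/2}\chi^N}h.\tag{10}$$
In particular, the points that stay in remaining pieces forever form a null set.

*Counting returns.* Points cease to be live only after time $N$. A piece at time $n$ emits at most one segment that ends the burst by a zero. It also emits at most one segment with $u<0$. By Lemma 2(b), the latter ends the burst after a further word $0^i$ with $i\ge0$, or $0^{i-1}1$ with $i\ge1$. The reciprocal expansion factors of all these exit segments sum to at most
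$$\lambda^{-n-1}(2+2/k_1)=2\lambda^{-n}/k_1<3.24\,\lambda^{-n}.$$

The silent phases contribute a further factor of at most $S/0.99$. By (10), the reciprocal expansion factors of all segments that return to $\Sigma$ without a crossing sum to at most $Z$.

These segments are admissible, so the estimate can be iterated. The points that complete $r$ cycles without a crossing have total length at most $u_1Z^r$, which tends to zero. ∎

## V. The solid attractor and the invariant ring

**Proposition.** *Under (A)–(C), the map $f$ has a solid attractor $A\supset U$. Its area is at least $b^2\Delta\rho\,(t_+-t_-)$. If $\tau\ge\lambda\rho$, then $O$ is an interior point of $A$.*

*Proof.* Fix a nonempty open $G\subset U$, and let $E$ be the set of points whose trajectories enter $G$. By Lemma 4, an admissible segment $I$ is, up to a null set, a disjoint union of intervals mapped affinely onto crossings. Crossings have length less than $2$. Lemma 3 therefore gives $|E\cap I|\ge c_G|I|/2$.

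This holds for every subsegment of $I$ too. By the Lebesgue density theorem, $E$ has full measure in $I$. Apply this to the horizontal segments of $\Sigma$ and to a countable base of sets $G$. By Fubini's theorem, almost every trajectory from $\Sigma$ is dense in $U$. Preimages of null sets are null, so the same holds for almost every $z\in\mathcal B$. We may also assume that the trajectory of $z$ avoids the lines $x=J_{min},d,J_{max}$.

Let $U_n$ consist of the points of $U$ whose first $n$ steps avoid these lines. On the open set $U_n$, the map $f^n$ is a local affine homeomorphism. Let $A$ be the closure of the open set $\bigcup_{n\ge0}f^n(U_n)$.

The trajectory of $z$ enters $U$, so $\Omega(z)\subset A$. Conversely, $U\subset\Omega(z)$, and continuity gives $f^n(U_n)\subset\Omega(z)$. Thus $\Omega(z)=A$. This set is bounded by Lemma 2.

The change from $(u,t)$ to $(x,y)$ multiplies area by $b^2\Delta$, which gives the area bound. If $\tau\ge\lambda\rho$, the point $(\lambda^{-3},\tau+e/\mu^3)$ lies in $U_3$. Its third image is $(0,\tau)=O$. ∎

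*Proof of Theorem 1.* As $\varepsilon\to0$, we have $\lambda\to q$, $L\to l_1$, $R\to l_2$, $\tau\to\tau_0$ and $e\asymp\varepsilon$. The hypothesis on $J$ says that $1-m_1l_1<\tau_0<1/q$. In particular, $\tau_0>1-1/q$.

*Condition (A).* We have $qm_1l_1<1$, $m_1l_1<1/q<l_2$, and $m_1(l_1-\tau_0)<1-m_1<1/2$. So the inequalities in (A) hold for any fixed $T$ slightly above $l_1$. We prove $t\le T$ by induction along the burst.

Within a run of zeros, $t<L+\varepsilon$ as long as $u\le\varepsilon$ and $X>-L$. Once $u>\varepsilon$, only $O(\log(1/\varepsilon))$ more zeros are possible. A run starting at level $t_0$ therefore stays below $\max\{t_0,L\}+O(\varepsilon\log(1/\varepsilon))$.

The quantity $\eta=t-eu$ satisfies
$$\bar\eta=\eta-\kappa(X+\tau).\tag{11}$$
After a one at a level at least $L$, we have $X\ge k_1L-1>-\tau$. By Lemma 2(d), $\eta$ then decreases until the next one. After a one below $L$, and at the start of the burst, the bound on runs applies.

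Hence $\eta\le L+O(\varepsilon\log(1/\varepsilon))$ at every one. Since $u<2$, it follows that $t\le L+O(\varepsilon\log(1/\varepsilon))<T$ throughout. This verification of (A) is valid for all $\tau_0\in(1-m_1l_1,l_1)$.

*Condition (B).* In the limit, the first two inequalities become $q^2-1>q$ and $3m_1(1/q-\tau_0)<1$. The latter holds because $1/q-\tau_0<2/q-1<1/4$.

For fixed $k$, we have $\mu^k\to1$ and $t_k\to\tau_0+1/(m_1k)$. If $\tau_0\ge q/(q^3-1)$, any large $k$ works. Otherwise put $A_1=q/(q^3-1)-\tau_0$ and $A_2=1/q-\tau_0$. We have $2A_1<A_2<1/4$, because $\tau_0+1/q>1>2q/(q^3-1)$. The least $k$ with $1/(m_1k)<A_2$ then satisfies $k>4$ and $1/(m_1k)>A_1$, as required.

*Condition (C).* Above level $\tau$, a step lowers the level by at most $e$. So we may take $j=0$ and $N=\lfloor(L-1/\lambda)/e\rfloor\asymp1/\varepsilon$.

We have $M=O(1/\varepsilon)$ and $G_1\asymp\varepsilon$, while $\nu^M$ and $h$ are bounded below. By (9) and (3), $S=O(\varepsilon^{-2}\exp(c/\varepsilon))$. Both inequalities in (C) hold when $c$ and $\varepsilon$ are small. The Proposition now gives the theorem. ∎

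The threshold has a simple meaning. The function $x+F(x)+\varepsilon(x-J)$ is increasing, so each branch of (1) is a homeomorphism of the plane. The preimage of $O$ under the branch with $H=1$ lies in $x<d$ exactly when
$$(q+\varepsilon)(d-J)>\beta.\tag{12}$$
Under (12), the repelling point $O$ is its own only preimage. It then has a neighbourhood that no outside trajectory can enter. This is the hole of the ring.

The corresponding inequality in [1] is (12) with an additional term of order $\sqrt\varepsilon$. Theorem 1 shows that its limit $J<J_*$ is sharp. For $J$ just above $J_*$ and small nonresonant $\varepsilon$, almost every trajectory from $\mathcal B$ is dense in a neighbourhood of $O$.

## VI. A gallery of regimes

### A. The published parameters

*Proof of Theorem 2.* Take $T=0.89$. In case (b), and for small $\varepsilon$ in case (a), we have
$$1.646<\lambda<1.65,\quad 0.70<L<0.705,\quad R>0.81,\quad \tau>0.1349,\quad e<0.0048.$$
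The inequalities in (A) follow. We check the bound on levels by induction.

Consider a run of zeros starting below $0.87$. If it reaches a level at least $0.87$, then $u>t-L>0.165$. Four more zeros would give $u>1.2$. So the run ends below $0.87+5e/2<0.882$.

Next consider a one at a level $t\in[0.87,0.882)$. It gives $u>0.432$. If two zeros follow, then $u>1.17$, and after the next one $u>0.92$. The itinerary therefore begins with $11$, $101$ or $10011$. In each case the last one occurs at a level below $t$, and all intermediate levels are below $t+e/2$. Hence levels never reach $0.89$, and (A) holds.

For (a), we have $3m_1(1/q-\tau_0)<0.92$. If $\tau_0\ge q/(q^3-1)=0.4724\ldots$, take $k$ large. Otherwise consider the numbers $\tau_0+1/(m_1k)$ for $k\ge4$. They start above $0.52$ and decrease to $\tau_0$ in steps smaller than $0.077$. One of them lies in $(0.473,0.606)$, which gives (B). Condition (C) is verified as in Theorem 1.

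For (b), conditions (B) and (C) are verified in the Appendix. ∎

### B. Thin attractors below the threshold

In the next two proofs, the constants $c_i,C_i>0$ are independent of $m_0\in[1/2,1)$ and of small $\varepsilon$.

Suppose a burst ends at level $L-\ell$, so that $-O(\varepsilon)\le\ell\le3/2$. By (6), the silent phase starts with $\xi\ge D+\Delta\ell/\Delta_0-O(\varepsilon)$. It ends in $\Sigma$, where $\xi\le D+O(\varepsilon)$. Its duration therefore satisfies
$$m\ge c_1\ell/\varepsilon-C_1.\tag{13}$$

*Proof of Theorem 3(a).* Now $1/q<\tau_0<l_1$, and (A) holds as shown in Section V.

By (8), the initial run of zeros has length $O(\log(1/\varepsilon))$. Since $\tau>1/\lambda$, Lemma 2(d) gives $X\ge-1/\lambda$ from then on, as long as $u\ge0$. By (11), $\eta$ falls by at least $\kappa(\tau-1/\lambda)$ at each such step. So $u$ becomes negative within $O(1/\varepsilon)$ steps, and this happens at a level below $1/\lambda$. After that, $t$ falls by at least the same amount at each step.

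Every burst thus lasts at most $C_2/\varepsilon$ steps and ends with $\ell\ge L-1/\lambda$. A complete cycle has at most $\exp(C_3/\varepsilon)$ itineraries. By (13), its Jacobian is at most
$$2^{C_2/\varepsilon}(1-m_0+\varepsilon)^{c_2/\varepsilon}\le\exp(-K'/\varepsilon),$$
where $K'$ is as large as we wish for $m_0$ near $1$ and small $\varepsilon$.

Fix such an $\varepsilon$. The points visited in cycle $r+1$ by trajectories from $\Sigma$ form a union of $O(\exp(C_3r/\varepsilon))$ uniformly bounded convex sets. Each has area $O(\gamma_r)$, where $\gamma_r=\exp(-K'r/\varepsilon)$. Each therefore meets $O(1/\gamma_r)$ squares of a grid of mesh $\gamma_r$.

These unions decrease with $r$, so their closures contain every $\Omega(z)$. The upper box dimension is at most $1+C_3/K'$. ∎

### C. Solid attractors with strong contraction of area

*Proof of Theorem 3(b).* Theorem 1 applies. The extra hypothesis says $m_1(l_1-\tau_0)<1/6$, so we may choose $T$ with $m_1(T-\tau_0)<1/6$.

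An open subset of $U$, with $u$ slightly below $\lambda^{-3}$, follows $001$ and acquires $u<0$. Almost every trajectory visits it infinitely often, and so completes infinitely many cycles.

Fix an admissible segment. Consider its points for which, for some $r$, the first $r$ bursts have total length $n$ and contain fewer than $n/6$ ones. Necessarily $r\le n/N$. Let $\operatorname{Ent}$ be the binary entropy function with natural logarithms. Count the words, count their divisions into bursts, and sum over the durations of the silent phases. This bounds the length of the set by
$$u_1\exp\big(n\operatorname{Ent}(1/6)+n\operatorname{Ent}(1/N)\big)\,\lambda^{-n}(1+2S)^{n/N}.$$
We have $\operatorname{Ent}(1/6)<0.451$ and $\log\lambda>0.481$. The bound is summable in $n$ if $\varepsilon$ and the constant $c$ in (3) are small.

By the Borel–Cantelli lemma and Fubini's theorem, almost every trajectory has at least $n/6$ ones in its first $r$ bursts, for all large $r$. Summing (4) over these bursts gives
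$$\sum_{i=1}^r\ell_i\ge en\big(\tfrac16-k_1(T-\tau)\big)-ru_1 .$$
By (13) and $r=O(\varepsilon n)$, the first $r$ silent phases have total duration at least $c_3n$. Each lasts at most $M$ steps. Silent steps therefore have lower density at least $c_4=c_3/(1+c_3)$. Hence
$$\limsup_{n\to\infty}\frac1n\log\det Df^n(z)\le\log2+c_4\log(1-m_0+\varepsilon),$$
which is below $-K$ for $m_0$ near $1$ and small $\varepsilon$. ∎

## VII. Conclusion

The stimulus $J_*$ marks the limit of the ring-like picture of [1] as $\varepsilon\to0$. Just above it, for small nonresonant rates, the attractor contains an open set, however close $m_0$ is to $1$. The table collects the results, all under assumption (2).

| Parameters | Limit sets of trajectories from $\mathcal B$ |
|---|---|
| $J_{min}<J<J_*$, $m_0$ near $1$, small $\varepsilon$ | Upper box dimension below $1+\delta$ |
| $J_*<J<J^*$, small nonresonant $\varepsilon$ | Solid attractor with area bounded below |
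| The same, with $6m_1(J-J_{min})<\beta$ and $m_0$ near $1$ | Solid attractor with arbitrarily strong average contraction of area |
| Values of Theorem 2, $J_*<J\le0.2661$, small nonresonant $\varepsilon$ | Solid attractor |
| Values of Theorem 2, $J=0.2661$, $\varepsilon=0.002$ | Solid attractor, of dimension $2$ |

The endpoint $J^*$ comes from our bound on the levels, and we do not claim that it is optimal. Theorem 1 says nothing about the rates excluded by (3). The results concern the attractor as a set. They do not determine the dimension of an invariant measure on it, to which a finite simulation may be more sensitive.

## Appendix. The conditions at $J=0.2661$, $\varepsilon=0.002$

The constants, rounded in the last digit shown, are
$$\Delta=0.643817,\quad k_1=0.646908,\quad \kappa=0.0030916,\quad e=0.0047791,$$
$$\Delta_0=0.389872,\quad k_0=0.394936,\quad \kappa_0=0.0050641,\quad b=0.25120,$$
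$$L=0.70139,\quad \tau=0.13495,\quad D=0.56644,\quad u_1=0.01182,\quad 1/\lambda=0.60720,$$
$$\pi_0=0.58401,\quad \rho=0.28844,\quad t_-=0.4750,\quad t_+=0.6043,\quad h=0.1226.$$

**Condition (B).** We have $1/\lambda-2e>0.597>\pi_0$ and $(\mu^3-1)(1/\lambda-\tau)<0.0044<e$. For $k=4$ we get $\mu^4<1.013$ and $t_4=0.5196$. So (B) holds. Also $b^2\Delta\rho(t_+-t_-)>0.0015$.

**The integers $j$ and $N$.** Since $\lambda^8u_1<0.64<L$, we may take $j=9$. The level at time $9$ exceeds $\tau+\mu^9D>0.7173$. At levels at least $0.68$, a step lowers the level by less than $0.0031$. So all levels up to time $21$ are at least $0.68$.

Let $n^*$ be the first time with $t<1/\lambda$, if there is one. Let $n_1\ge21$ be the last earlier time with $t\ge0.68$. Consider the $n=n^*-n_1$ symbols between these times.

At time $n_1$ we have $u<k_1T+0.684<1.26$. Three ones reduce $u$ below $0.27$, so the initial run of ones has length at most three.

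Later, suppose a zero at level $t<0.68$ is followed by two ones. The next two values of $u$ are less than
$$\lambda^3t-\lambda-1<0.4\qquad\text{and}\qquad \lambda^4t-\lambda^2-\lambda<t-0.036,$$
while the levels are at least $t-2e$. So two zeros follow.

Thus ones outnumber zeros by at most four, and there are at most $n/2+2$ ones. By (4),
$$0.0728<0.68-1/\lambda\le e(n/2+2)-n\kappa(1/\lambda-\tau)<0.00956+0.00093\,n .$$
Hence $n\ge68$ and $n^*\ge89$. We take $N=88$.

**The sum $S$.** We have $\xi_{max}/D<4.524$. So $\nu^{-M}<4.55$ and
$$\sum_{m=1}^M\nu^{-m}=(\nu^{-M}-1)/\kappa_0<702.$$
Also $m_*=6.8746$ and $\nu/p=1.64435$. Put $r_m=(p/\nu)^{m-m_*}$. The quantity $|1-r_m|^{-1}-1$ is negative for $m\le5$. For $m=6,7,8,9$ it is less than $0.84$, $15.6$, $1.34$ and $0.54$. For $m\ge10$ it is less than $0.27\cdot0.61^{m-10}$.

With the weights $\nu^{-m}$, these excess terms sum to less than $21$. Since $\Delta\Delta_0/G_1<29.6$, formula (9) gives $S<29.6\cdot723<22000$.

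**Condition (C).** We have $\chi^{88}<1.52\cdot10^{-6}$, $\Gamma<4.4$ and $(\mu/\lambda)^{88}<10^{-18}$. Therefore $Z<0.75$ and $200(\Gamma S)^2(\mu/\lambda)^{88}<10^{-5}<e$.
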